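\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{\bf A Phase Transition for Detecting Abrupt Changes in a Noisy Random Walk with Generic Discrete Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the mean of a time-series fluctuates as a Gaussian random walk, the information about an abrupt change stays bounded however long the segments are. We ask how far this limitation can be overcome when the steps are not Gaussian. We consider steps that take $d+1\ge 3$ values, observed in Gaussian AR(1) noise, with both laws known. For almost every choice of the values, the answer depends on the noise level. Below a positive threshold, and for almost every size of change, the smallest probability of error with $n$ observations on each side of the change is $\exp\{-n^{1/(2d-1)+o(1)}\}$. Any number of such changes can then be recovered from segments of length $(\log n)^{\kappa}$ if $\kappa>2d-1$, but not if $\kappa<2d-1$. Above a second, finite, threshold the information about every change is bounded, and a fixed change at a uniformly random location is asymptotically undetectable. As the noise level grows, a linear projection attains the best error available from unlimited data. We do not determine whether the two thresholds coincide.
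\end{abstract}

\section{Introduction}

In many applications the mean of a signal wanders between the abrupt changes that are of interest. Methods that assume a constant mean within segments tend to report this wandering as further changes. \cite{Romano} address the problem by modelling the local fluctuations as a Gaussian random walk and the noise as an AR(1) process. Their method, DeCAFS, assesses a candidate change through a linear projection of the data, and they prove that this projection has the largest non-centrality parameter among those that ignore the overall level. They also point out a limitation. For a fixed random walk variance, the information about a change is bounded as the segments grow. Their consistency theorem is therefore an in-fill result, in which that variance tends to zero.

For linear statistics this limitation has nothing to do with Gaussianity. Suppose the steps have variance $\sigma_\eta^2$. A change of size $\delta$ at $\tau$ shifts $\sum_t c_t(y_{t+1}-y_t)$ by $c_\tau\delta$, and the variance of this statistic is at least $c_\tau^2\sigma_\eta^2$. So the squared signal-to-noise ratio never exceeds $\delta^2/\sigma_\eta^2$. It is less clear what a non-linear method can do.

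As an example, let the steps take the values $-1$, $0$ and $\sqrt2$, and let the change have size $1/2$. The positions that the walk can reach are dense in the real line, so the walk can imitate the change to any accuracy. We show that if the noise is weak then the information about the change nevertheless grows as $n^{1/3+o(1)}$, where $n$ is the segment length. Consistent detection is then possible with all parameters fixed. For the same walk and the same change, but with the noise above a finite threshold, the information is bounded and no method is consistent.

The same happens for almost every step law with $d+1\ge3$ values, and the exponent is $1/(2d-1)$. At low noise the critical segment length is $(\log n)^{2d-1+o(1)}$, against order $\log n$ when the mean is constant between changes \citep{Wang}. At the other extreme, as the noise level tends to infinity, the gain over a linear projection vanishes uniformly in the amount of data.

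We are not aware of an earlier result of this kind. Work on changepoints under autocorrelation, such as \cite{Chakar} and \cite{Fan}, takes the mean to be piecewise constant. The closest results concern exact coupling of random walks. If some convolution power of the step law has an absolutely continuous part, walks started a distance $\delta$ apart can be made to meet, and this gives bounded information at every positive noise level. For atomic steps they can be made to meet only for a countable set of $\delta$. \cite{Murphy} proves a general criterion containing both facts, and attributes the atomic case to Arnaldsson. The changes we study lie outside this countable set. In non-linear filtering, \cite{vanHandel} proves stability on the assumption that the laws of the observations under two initial conditions are absolutely continuous. Our results show that this assumption can hold or fail according to the noise level. Noise thresholds are known for infinite-dimensional filters \citep{Rebeschini}, and for distinguishing a signal from pure noise \citep{Berger,Lev}. Finally, the posterior law of our steps resembles a one-dimensional Coulomb gas, with the change as an external charge. \cite{Aizenman} discuss the confinement of fractional charges in such systems, which is the analogue of detection for a lattice walk.

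Our proofs borrow several ideas. The low-noise argument is a multiscale induction in the spirit of \cite{Frohlich}, combined with the majority device of \cite{Nemirovski}. The high-noise argument uses the coupling of \cite{Mineka}. It also makes the level of the data a complex variable, much as the phase is complexified in the theory of quasi-periodic operators \citep{Avila}.

Section \ref{sec:model} sets up the model and Section \ref{sec:theory} states the main results. Section \ref{sec:low} gives the detection algorithm for low noise, and Section \ref{sec:high} explains why information is lost at high noise. We finish with a discussion. Proofs are in the Supplementary Material.

\section{Modelling Fluctuations with Discrete Steps}\label{sec:model}

\subsection{Model}

For $t\ge1$ let
\[
y_t=\mu_t+\epsilon_t,\qquad \mu_t=\mu_{t-1}+\eta_t+\delta_t ,
\]
where the initial level $\mu_0$ is unknown. There are $m$ changepoints $\tau_1<\dots<\tau_m$, and $\delta_t$ is non-zero only at the times $\tau_j+1$. The noise $\epsilon_t$ is a stationary, centred, Gaussian AR(1) process with autocorrelation $0\le\phi<1$ and innovation variance $\sigma_\nu^2$. We fix $\phi$ and measure the noise level by the long-run standard deviation
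\[
\sigma=\sigma_\nu/(1-\phi)>0 .
\]
The steps $\eta_t$ are IID with variance $\sigma_\eta^2$, and are independent of the noise. They take $d+1$ distinct values, each with positive probability. The laws of the steps and of the noise are known.

Subtracting a known linear trend from the data does not alter the problem. So we may take the values of the steps to be $0,\alpha_1,\dots,\alpha_d$, and their mean is immaterial. Write $\alpha=(\alpha_1,\dots,\alpha_d)$, let $|v|$ be the $\ell_1$ norm on $\R^d$, and define
\[
G_R=\{\alpha\cdot v: v\in\Z^d,\ |v|\le R\},\qquad G=\textstyle\bigcup_R G_R .
\]
The sum of $T$ steps lies in $G_T$. We write $\gap(R)$ for the smallest distance between distinct points of $G_R$.

\subsection{Conditions on the Steps and the Change}

Our conditions exclude unusually good integer approximations.
\begin{itemize}
\item[(C1)] We have $d\ge2$, and for each $\varepsilon>0$ there is a $c>0$ such that $|\alpha\cdot v|\ge c|v|^{-(d-1)-\varepsilon}$ for all non-zero $v\in\Z^d$.
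\item[(C2)] For each $\varepsilon>0$ there is a $c>0$ such that $|\delta-\alpha\cdot v|\ge c(1+|v|)^{-(d-1)-\varepsilon}$ for all $v\in\Z^d$.
\end{itemize}
Within a bounded set, the $\alpha$ with $|\alpha\cdot v|<|v|^{-(d-1)-\varepsilon}$ have measure $O(|v|^{-d-\varepsilon})$. So for $d\ge 2$, (C1) holds for Lebesgue almost every $\alpha$ by the Borel--Cantelli lemma. Likewise (C2) holds for almost every $\delta$, because a bounded interval contains $O(R^{d-1})$ points of $G_R$. Both hold for $\alpha=(-1,\sqrt2)$ and $\delta=1/2$, since $|p+q\sqrt2|\ge1/(|p|+|q|\sqrt2)$ for integers $p,q$ that are not both zero.

\subsection{The Information about a Change}

Suppose we observe $y_{1:2n}$ and test no change against one change of size $\delta$ at $n$. Take the probability of each type of error in the worst case over $\mu_0$. Let $\mathcal R_n(\delta)$ be the infimum of their sum over all tests, which may be randomised. We define the information about the change as
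\[
\mathcal I_n(\delta)=-\log\mathcal R_n(\delta).
\]
It is non-decreasing in $n$, as we can discard data, and non-increasing in $\sigma$, as we can add noise. For Gaussian steps $\mathcal R_n(\delta)=2\Phi(-\sqrt{\nu_n}/2)$, where $\Phi$ is the standard normal distribution function and $\nu_n\le\delta^2/\sigma_\eta^2$ is the non-centrality parameter of the DeCAFS projection.

\section{Theoretical Properties}\label{sec:theory}

Our first result establishes the two phases.

\begin{theorem}\label{thm:info}
Assume (C1). There are thresholds $0<\sigma_-\le\sigma_+<\infty$, depending only on the step law and $\phi$, with the following properties.
\begin{itemize}
\item[(i)] If $\sigma<\sigma_-$ and $\delta$ satisfies (C2), then
\[
\mathcal I_n(\delta)=n^{1/(2d-1)+o(1)}\qquad\text{as } n\to\infty.
\]
The upper bound here holds for every $\sigma$ and every $\delta$.
\item[(ii)] If $\sigma>\sigma_+$, then $\sup_n\mathcal I_n(\delta)<\infty$ for every $\delta$.
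\end{itemize}
\end{theorem}

The exponent comes from a trade-off. By altering $R$ steps, at a cost of order $R$ in log-probability, the walk can imitate the change to within about $R^{-(d-1)}$. The remaining discrepancy costs $nR^{-2(d-1)}$, and the two costs balance at $R=n^{1/(2d-1)}$. Part (i) says that at low noise there is no substantially cheaper imitation. Part (ii) says that at high noise there is one whose cost does not grow at all.

We next consider changes at unknown locations. Fix $\delta\ne0$ and $\kappa>0$, and put $\Delta_n=\lceil(\log n)^\kappa\rceil$. Consider data $y_{1:n}$ with any number of changes, each of size $\pm\delta$, and with all segments of length at least $\Delta_n$. We call an estimator \emph{consistent} if, uniformly over these configurations and over $\mu_0$,
\[
\Pr\Big(\hat m=m,\ \max_j|\hat\tau_j-\tau_j|\le\Delta_n/4\Big)\to1 .
\]
The laws of the steps and the noise do not vary with $n$.

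\begin{theorem}\label{thm:cons}
Assume (C1). The thresholds in Theorem \ref{thm:info} can be chosen so that the following also hold.
\begin{itemize}
\item[(i)] If $\sigma<\sigma_-$, $\kappa>2d-1$ and $\delta$ satisfies (C2), there is a consistent estimator. It does not use the value of $\delta$.
\item[(ii)] If $\kappa<2d-1$, there is no consistent estimator, for any $\sigma$ and $\delta$.
\item[(iii)] Let $\sigma>\sigma_+$ and fix any $\delta$ and $\mu_0$. Place one change of size $\delta$ uniformly at random among the integers in $[n/3,2n/3]$. The total variation distance between the resulting law of $y_{1:n}$ and its law with no change tends to zero. In particular there is no consistent estimator for any $\kappa$.
\end{itemize}
\end{theorem}

Thus at low noise consistency does not need in-fill asymptotics, whereas at high noise no method is consistent with the parameters fixed. Our last result identifies the bounded information when the noise is large relative to the steps.

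\begin{theorem}\label{thm:linear}
Assume (C1), and fix the step law, $\phi$ and $\theta>0$. Then
\[
\lim_{\sigma\to\infty}\ \inf_n\ \mathcal R_n\big(\theta\sqrt{2\sigma_\eta\sigma}\,\big)=2\Phi(-\theta/2).
\]
The limit is attained by thresholding a linear projection with geometrically decaying weights.
\end{theorem}

This is also the limit for Gaussian steps, for which $\lim_n\nu_n\sim\delta^2/(2\sigma_\eta\sigma)$. So in this regime knowledge of the discrete step law gives no improvement on the error found by the Gaussian analysis of \cite{Romano}. The order of the limits matters, and the result does not follow from a central limit theorem. For steps in $\Z$ the infimum over $n$ is zero at every noise level whenever the change is not an integer; see Section \ref{sec:disc}.

\section{A Detection Algorithm for Low Noise}\label{sec:low}

The spectral density of the noise lies between those of white noise with standard deviations $\sigma(1-\phi)/(1+\phi)$ and $\sigma$. So by adding independent Gaussian noise we can turn it into white noise of the larger level, or produce it from white noise of the smaller level. In this section and the next the noise is therefore IID $\mathcal N(0,s^2)$. We take $s=\sigma$ when constructing tests, and $s=\sigma(1-\phi)/(1+\phi)$ when proving impossibility.

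However weak the noise is, a positive fraction of the steps will be misread. A misread step moves our estimate of the level by an element of $G$. We therefore aim to estimate the level very precisely up to an element of $G_R$, with $R$ much smaller than the amount of data.

\begin{definition}
Let $1\le R\le T$. A $(T,R,\rho,p)$-decoder is a pair of measurable maps $f:\R^T\to\R$ and $g:\R^T\to G_{2T}$ with two properties. First, adding a constant to all the data adds that constant to $f$ and leaves $g$ unchanged. Second, when they are applied to data $y_{1:T}$ with no change, the event
\begin{equation}\label{eq:good}
\dist(f-\mu_0,G_R)\le\rho\qquad\text{and}\qquad\mu_T-\mu_0-g\in G_R
\end{equation}
has probability at least $1-p$.
\end{definition}

Suppose $4\rho<\gap(3R)$. On the event (\ref{eq:good}) we can then write $f-\mu_0=u+e$ uniquely, with $u\in G_R$ and $|e|\le\rho$. Off this event set $u=e=0$. The bias $\bar e=\E(e)$ is a known constant. Algorithm \ref{alg} uses it to build a decoder for a longer stretch of data.

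\begin{algorithm}[ht]
\caption{Improving a decoder}\label{alg}
\KwIn{A $(T,R,\rho,p)$-decoder, integers $K$ and $N$, and data $y_{1:KNT}$.}
Split the data into $KN$ blocks of length $T$, and decode block $i$ to get $(f_i,g_i)$\;
For $i<KN$, let $c_i$ be the smallest of the points of $G_{3R}$ nearest to $f_{i+1}-f_i-g_i$\;
Set $x_i=f_i-\bar e-\sum_{j<i}(g_j+c_j)$\;
Split the blocks into $K$ consecutive groups of $N$, and let $X_j$ be the mean of the $x_i$ in group $j$\;
Call $j$ and $l$ compatible if $\dist(X_j-X_l,G_{34KT})\le20\rho/\sqrt N$\;
Set $f=X_j$ for the first $j$ compatible with more than $K/2$ indices, or $f=X_1$ if there is none\;
Set $g=\sum_{j<KN}(g_j+c_j)$ if this lies in $G_{2KNT}$, and $g=0$ otherwise\;
Return $(f,g)$\;
\end{algorithm}

\begin{proposition}\label{prop:amp}
If $4\rho<\gap(3R)$, $N\ge51$ and $Np\le1/100$, then for every $K\ge1$ Algorithm \ref{alg} defines a $(KNT,\,51KT,\,30\rho/\sqrt N,\,e^{-K})$-decoder.
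\end{proposition}

The precision improves with $N$ while the ambiguity, $51KT$, does not depend on $N$. Weak noise is needed only to start the iteration, which leads to the following test.

\begin{proposition}\label{prop:test}
Assume (C1). There is a $\sigma_->0$ such that the following holds for $s<\sigma_-$ and $0<\gamma<1/(2d-1)$. There is a sequence of shift-invariant tests based on $y_{1:2n}$ such that, for each $\delta$ satisfying (C2) and all large $n$, the probabilities of a false alarm and of missing a change of size $\pm\delta$ at $n$ are each at most $2\exp(-\lfloor n^\gamma\rfloor)$.
\end{proposition}

\section{Loss of Information at High Noise}\label{sec:high}

Let $\PP^x$ be the law of the infinite sequence $y_1,y_2,\dots$ when $\mu_0=x$ and there are no changes. Write $\|\cdot\|$ for the total variation norm, scaled so that singular laws are at distance 2, and put $D(x)=\|\PP^x-\PP^0\|$.

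\begin{proposition}\label{prop:equiv}
Assume (C1). There are constants $s_+$ and $C$ such that, for all $s\ge s_+$ and $x\in\R$, the laws $\PP^x$ and $\PP^0$ are mutually absolutely continuous and $D(x)\le C|x|^{1/16}$.
\end{proposition}

If $x\notin G$, walks started from $0$ and $x$ never meet. They can only be brought closer and closer, and we must show that the data do not reveal the discrepancy in the meantime. The proof is a joint induction on two properties of a block of data. One is that its law varies slowly with its level. The other is that the data leave the end point of the walk uncertain by certain small elements of $G$. Slow variation lets us pool the uncertainty from many short blocks. In turn, the uncertainty makes a long block almost invariant under a finely spaced set of real shifts. Analytic continuation converts this back into slow variation, on a scale far larger than the scale $s/\sqrt t$ that the noise alone provides for a block of length $t$.

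\section{Discussion}\label{sec:disc}

Some arithmetic condition is needed for the high-noise phase. If $\alpha\in q^{-1}\Z^d$ for an integer $q$, then $\exp(2\pi iqy_t)$ does not depend on the steps. The ratio of its averages after and before the change converges to $\exp(2\pi iq\delta)$. Hence $\mathcal R_n(\delta)\to0$ at every noise level unless $q\delta\in\Z$. Nor is it enough for the $\alpha_j$ to be rationally independent. Fix an irrational $\delta$ and the step probabilities. As $\mathcal R_n(\delta)$ is continuous in $\alpha$, the set of $\alpha$ for which $\inf_n\mathcal R_n(\delta)<1/j$ at $\sigma=j$ is open, and it is dense by the lattice case. Intersecting over $j$ gives a residual set of $\alpha$ with unbounded information at every noise level.

We have not shown that $\sigma_-$ and $\sigma_+$ can be taken to be equal, and our proofs do not give useful numerical values for them. Whether there is an intermediate phase is open. Algorithm \ref{alg} is meant to show what is possible rather than to serve as a practical method. It needs the exact step law, and adding an independent Gaussian term of any variance to each step makes the information bounded again.

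\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Preliminaries}

Constants $c$ and $C$ may change from line to line. The \emph{overlap} of two laws $P$ and $Q$ is $1-\|P-Q\|/2$, which is the smallest sum of error probabilities for a test between them. Two Gaussian laws with covariance $s^2I$ and means at Euclidean distance $x$ have overlap $2\Phi(-x/(2s))$, and their distance in $\|\cdot\|$ is at most $x/s$.

We need the following form of a classical transference argument \citep[Chapter V]{Cassels}.

\begin{lemma}\label{lem:cover}
Assume (C1) and let $0<b<d-1$. For all large $R$ and every $u\in\R^d$ there is a $v\in\Z^d$ with $|v-u|\le R$ and $|\alpha\cdot(v-u)|\le R^{-b}$. In particular, every $x\in\R$ is within $R^{-b}$ of $G_{R+C|x|}$.
\end{lemma}

{\bf Proof:} With $c$ as in (C1), the symmetric convex body
\[
B=\{u:|u|\le L,\ |\alpha\cdot u|\le\tfrac c2L^{-(d-1)-\varepsilon}\}
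\]
contains no non-zero integer point, so its successive minima are at least 1. Its volume is at least a constant times $L^{-\varepsilon}$ for large $L$. By Minkowski's second theorem, the product of the successive minima and the volume is at most $2^d$. Hence $CL^\varepsilon B$ contains $d$ linearly independent integer vectors. Rounding the coordinates of $u$ in this basis gives $v$ with $|v-u|\le CL^{1+\varepsilon}$ and $|\alpha\cdot(v-u)|\le CL^{-(d-1)}$. Take $L=R^{1-2\varepsilon}$ with $\varepsilon$ small. For the last claim take $u=x\alpha/(\alpha\cdot\alpha)$. \hfill$\Box$

\section{Proofs for Section \ref{sec:low}}

\noindent{\bf Proof of Proposition \ref{prop:amp}.}
Adding a constant to the data adds it to each $f_i$, $x_i$ and $X_j$. It leaves the $g_i$, the $c_i$ and the compatibility relation unchanged. This gives the first property of a decoder, and we may take $\mu_0=0$.

Let $\mu^{(i)}=\mu_{(i-1)T}$ be the initial level of block $i$. Call the block good if (\ref{eq:good}) holds for it, and bad otherwise. Define $u_i$ and $e_i$ for block $i$ as in Section \ref{sec:low}. These quantities, and whether the block is good, depend only on the steps and noise within the block. They are therefore IID across blocks. Put
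\[
z_i=\mu^{(i)}+u_i-\sum_{j<i}(g_j+c_j),
\]
so that $x_i=z_i+e_i-\bar e$ for each good block. We have $z_1\in G_T$ and, as $R\le T$,
\[
z_{i+1}-z_i=\{\mu^{(i+1)}-\mu^{(i)}-g_i+u_{i+1}-u_i\}-c_i\in G_{8T}.
\]
Suppose blocks $i$ and $i+1$ are both good. The term in braces then lies in $G_{3R}$, and is within $2\rho<\gap(3R)/2$ of $f_{i+1}-f_i-g_i$. So it equals $c_i$, and $z_{i+1}=z_i$.

Let $E_1$ be the event that at most $K$ blocks are bad. It fails with probability at most $\binom{KN}{K}p^K\le(e/100)^K$. On $E_1$ at most $2K$ increments of $z_i$ are non-zero, so every $z_i$ lies in $G_{17KT}$. Moreover
\[
\mu_{KNT}-\sum_{j<KN}(g_j+c_j)=z_{KN}-u_{KN}+(\mu_{KNT}-\mu^{(KN)})\in G_{19KT}.
\]
Thus on $E_1$ the sum in line 7 lies in $G_{2KNT}$, and the output $g$ is as required.

Put $\rho'=10\rho/\sqrt N$. Call a group accurate if all its blocks are good and the mean of $e_i-\bar e$ over the group is at most $\rho'$ in absolute value. By Chebyshev's inequality a group is inaccurate with probability at most $Np+1/100\le1/50$, and different groups are independent. So the event $E_2$ that more than half the groups are accurate fails with probability at most $2^K50^{-K/2}$.

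Within an accurate group $z_i$ is constant. Hence, on $E_1$, each accurate group has $\dist(X_j,G_{17KT})\le\rho'$, and any two accurate groups are compatible. On $E_1\cap E_2$ line 6 therefore finds an index, and that index is compatible with at least one accurate group. This gives $\dist(f,G_{51KT})\le3\rho'$. Finally, $(e/100)^K+(2/\sqrt{50})^K\le0.32^K<e^{-K}$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:test}.}
Let $T_0$ be a large integer, and put $R_0=T_0$ and $\rho_0=\min\{1,\gap(3T_0)/5\}$. The maps $f=y_1$ and $g=0$ form a $(T_0,R_0,\rho_0,p_0)$-decoder with $p_0=2\Phi(-\rho_0/s)$. Choose $\sigma_-$ so that $T_0^{4d}p_0\le1/100$ whenever $s<\sigma_-$.

Apply Proposition \ref{prop:amp} repeatedly, with $K=T_k$ and $N=T_k^{4d}$ at stage $k$. This gives decoders with
\[
T_{k+1}=T_k^{4d+2},\qquad R_{k+1}=51T_k^2,\qquad\rho_{k+1}\le30T_k^{-2d}\le1,\qquad p_{k+1}=e^{-T_k}.
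\]
By (C1) with $\varepsilon=1/2$ we have $\gap(3R_{k+1})\ge cT_k^{1-2d}$. If $T_0$ is large enough, this exceeds $4\rho_{k+1}$, and also $T_{k+1}^{4d}p_{k+1}\le1/100$, for every $k$. So the iteration continues indefinitely.

Given $n$, take the smallest $k\ge1$ with $T_{k-1}\ge(\log n)^2$. For large $n$ we have $T_k\le(\log n)^C$ and $np_k\le1/100$. Apply Proposition \ref{prop:amp} to the $k$th decoder, now with $K=\lfloor n^\gamma\rfloor$ and $N=\lfloor n/(KT_k)\rfloor$. We obtain a $(T,R,\rho,e^{-K})$-decoder with
\[
T\le n,\qquad R=n^{\gamma+o(1)},\qquad\rho\le n^{-(1-\gamma)/2+o(1)}.
\]
Let $(f^-,g^-)$ be its output on $y_{n-T+1:n}$ and $(f^+,g^+)$ its output on $y_{n+1:n+T}$. Put $W=f^+-f^--g^-$, and declare a change if $\dist(W,G_{3R})>2\rho$.

Suppose the change at $n$ has size $x\in\{0,\delta,-\delta\}$. The second block then behaves as data with no change and initial level $\mu_n+x$. So with probability at least $1-2e^{-K}$ we have $\dist(W-x,G_{3R})\le2\rho$. On this event the test is correct if $x=0$. It is also correct if $x=\pm\delta$, provided $\dist(\delta,G_{6R})>4\rho$. By (C2), $\dist(\delta,G_{6R})\ge n^{-\gamma(d-1)-o(1)}$. This exceeds $4\rho$ for large $n$, since $\gamma(d-1)<(1-\gamma)/2$. \hfill$\Box$

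\section{Proof of Proposition \ref{prop:equiv}}\label{app:high}

\subsection{Laws of Blocks}

Let $S_t=\eta_1+\dots+\eta_t$. Let $P_t(w,\zeta)$ be the joint density of $w=(S_u+\epsilon_u)_{u\le t}$ and the end point $\zeta=S_t$, with respect to Lebesgue measure on $\R^t$ times counting measure on $G$. We identify measures with densities, so $\|\cdot\|$ is the $L^1$ norm. Adding a scalar to $w$ means adding it to every coordinate.

For $z\in\mathbb C$ define $P_t^z(w,\zeta)=P_t(w-z,\zeta)$. As $P_t$ is a finite mixture of Gaussian densities, $z\mapsto P_t^z$ is an entire function with values in $L^1$. For real $x$ and $r$,
\begin{equation}\label{eq:growth}
\|P_t^{x+ir}\|=\|P_t^{ir}\|\le\exp\{tr^2/(2s^2)\}.
\end{equation}
For $g\in G$ define the shift of the end point, and the concatenation of blocks, by
\[
(H_gP)(w,\zeta)=P(w,\zeta-g),\qquad(P\star Q)(w,w',\zeta)=\sum_{\zeta'\in G}P(w,\zeta')\,Q(w'-\zeta',\zeta-\zeta').
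\]
Then $\|P\star Q\|\le\|P\|\,\|Q\|$ and $P^z_{t+u}=P^z_t\star P^z_u$. We will track
\[
a_t(x)=\|P_t^x-P_t\|,\qquad h_t(g)=\|H_gP_t-P_t\|,\qquad\Lambda_t(r)=\sup_{|\mathrm{Im}\,z|\le r}\|P_t^z\|,
\]
for real $x$ and $g\in G$. Real shifts are isometries, so $a_t$ and $h_t$ are even and subadditive. Concatenation gives $a_{t+u}\le a_t+a_u$ and $\Lambda_{2t}\le\Lambda_t^2$. Since $H_g(P\star Q)=P\star H_gQ$, the function $h_t$ is non-increasing in $t$. Cauchy's estimate for the derivative gives
\begin{equation}\label{eq:cauchy}
a_t(x)\le\Lambda_t(r)\,|x|/r .
\end{equation}

The first lemma says that a shift of a long block by an element of $G$ can be absorbed at its two ends.

\begin{lemma}\label{lem:ends}
If $g\in G$ and $t\ge2u$, then $a_t(g)\le a_u(g)+2h_u(g)$. Hence $D(g)\le a_u(g)+2h_u(g)$ for every $u$.
\end{lemma}

{\bf Proof:} Changing the variable of summation in the definition of $\star$ gives
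\[
P_t^g=P_u^g\star P_{t-u}^g=(H_gP_u^g)\star(H_{-g}P_{t-u}).
\]
The first factor is within $a_u(g)+h_u(g)$ of $P_u$. The second is within $h_{t-u}(g)\le h_u(g)$ of $P_{t-u}$. All four are probability densities, so the first claim follows. For the second, sum out the end point and let $t\to\infty$. \hfill$\Box$

\medskip
The second lemma pools the uncertainty about the end points of many blocks.

\begin{lemma}\label{lem:pool}
There is an absolute constant $C_0$ such that, if $h_t(g)\le1$, then for all $N\ge1$
\[
h_{Nt}(g)\le C_0/\sqrt N+N^2a_t(g).
\]
\end{lemma}

{\bf Proof:} We adapt the coupling of \cite{Mineka}. Let $Q=\frac12\min(P_t,H_{-g}P_t)$. It has mass at least $1/4$, and $Q+H_gQ\le P_t$. So we can attach to a block $(w,\zeta)\sim P_t$ a mark $\chi$ that equals $1$ on the component $Q$, $-1$ on the component $H_gQ$, and $0$ on the remainder. The mark is symmetric and is non-zero with probability at least $1/2$. The pair $(w,\zeta+\chi g)$ again has law $P_t$, because this map exchanges the first two components.

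Take $N$ independent marked blocks $(w_i,\zeta_i,\chi_i)$. Let $J_i$ be the walk with increments $\chi_i$, started at 0 and stopped on reaching 1. By the reflection principle, $\Pr(J_N\ne1)$ is the probability that the unstopped walk lies in $\{0,1\}$ at time $N$. This is at most $C_0/(2\sqrt N)$.

Given the first $i-1$ marked blocks, the pair
\[
\big(w_i-J_{i-1}g,\ \zeta_i+(J_i-J_{i-1})g\big)
\]
has law $P_t^{-J_{i-1}g}$. Using fresh randomness, couple it maximally to a pair $(w_i',\zeta_i')$ whose conditional law given the whole past is $P_t$. The two pairs differ with conditional probability $a_t(J_{i-1}g)/2\le Na_t(g)/2$.

The primed blocks are IID with law $P_t$, so both concatenations have law $P_{Nt}$. If all $N$ couplings succeed, the primed walk starts block $i$ higher by $J_{i-1}g$, so the two concatenations have the same observations. If also $J_N=1$, their end points differ by $g$. Thus $h_{Nt}(g)$ is at most twice the probability that one of these events fails. \hfill$\Box$

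\begin{lemma}\label{lem:base}
There is a constant $C_1$, depending only on the step law, such that $h_t(g)\le C_1(R/\sqrt t+t/s)$ for all $g\in G_R$.
\end{lemma}

{\bf Proof:} Replace $w$ by $(\E S_u+\epsilon_u)_{u\le t}$, which is independent of $S_t$. By conditioning on the walk, this changes $P_t$ by at most $s^{-1}\E\{\sum_{u\le t}(S_u-\E S_u)^2\}^{1/2}\le\sigma_\eta t/s$. It remains to compare the laws of $S_t$ and $S_t+g$. Both $0$ and $\alpha_j$ are atoms of the step law. Marking single steps as in the previous proof therefore shows that the laws of $S_t$ and $S_t+\alpha_j$ are within $C/\sqrt t$; see also Theorem 1.3(b) of \cite{Murphy}. Subadditivity completes the proof. \hfill$\Box$

\begin{lemma}\label{lem:montel}
For each $q\in(0,1)$ there is an $\varepsilon\in(0,1]$ with the following property. Let $F$ be a holomorphic map from the open unit disc to a complex Banach space, with $\|F\|\le5$ on the disc and $\|F\|\le4\varepsilon$ on $(-1,1)$. Then $\|F(z)\|\le1$ for $|z|\le q$.
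\end{lemma}

{\bf Proof:} Suppose not. Composing with linear functionals of norm one gives scalar holomorphic functions $F_k$, bounded by 5, that tend to zero on $(-1,1)$ and have $\sup_{|z|\le q}|F_k(z)|>1$. By Montel's theorem a subsequence converges locally uniformly. The limit vanishes on $(-1,1)$ and hence everywhere, which is a contradiction. \hfill$\Box$

\subsection{The Induction}

We use Lemma \ref{lem:cover} with $b=1/2$. Put
\[
q=2^{-1/16},\qquad t_k=2^k,\qquad r_k=q^k,\qquad R_k=2^{k/4},
\]
so that $R_k^{-b}=r_k^2$. Take $\varepsilon$ from Lemma \ref{lem:montel}. We show that there are $k_0$ and $s_+$ such that, for $s\ge s_+$ and all $k\ge k_0$,
\begin{itemize}
\item[(A$_k$)] $\Lambda_{t_k}(r_k)\le2$;
\item[(B$_k$)] $h_{t_k}(g)\le\varepsilon$ for all $g\in G_{3R_k}$ with $|g|\le r_k$.
\end{itemize}

\emph{Choice of constants.} Choose an integer $N_1$ with $C_0/\sqrt{N_1}\le\varepsilon/4$. Next choose an integer $j\ge2$ so large that, with $M=\lceil5\cdot2^{j/4}\rceil$,
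\begin{equation}\label{eq:j}
2^j\ge N_1,\qquad4N_1^2q^{j-1}\le\varepsilon/4,\qquad MC_02^{-j/2}\le\varepsilon/4 .
\end{equation}
Then choose $k_0$ so large that the following hold for all $l\ge k_0$. Lemma \ref{lem:cover} applies with $R=R_l$, every $x\in[-1,1]$ is within $r_l^2$ of $G_{2R_l}$, and
\begin{equation}\label{eq:k0}
r_l\le q^j\varepsilon/4,\qquad6M4^jr_l\le\varepsilon/4,\qquad3C_1R_l/\sqrt{t_l}\le\varepsilon/2 .
\end{equation}
None of these choices involves $s$. By (\ref{eq:growth}) and Lemma \ref{lem:base} we can now choose $s_+$ so that (A$_k$) and (B$_k$) hold for $k_0\le k<k_0+j$ and all $s\ge s_+$.

Let $k\ge k_0+j$, assume both statements for the indices $k_0,\dots,k-1$, and put $l=k-j$. By (\ref{eq:j}) and (\ref{eq:k0}),
\[
r_l^2\le\varepsilon r_k/4,\qquad2r_{k-1}\le r_l,\qquad3r_l^2\le r_l .
\]
By (A$_l$) and (\ref{eq:cauchy}), $a_{t_l}(x)\le2|x|/r_l$ for all real $x$.

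\emph{Proof of} (A$_k$). From (A$_{k-1}$) we have $\Lambda_{t_k}(r_{k-1})\le4$. Let $x$ be real with $|x|\le r_{k-1}$, and choose $g\in G_{2R_l}$ with $|x-g|\le r_l^2$. Then $|g|\le2r_{k-1}\le r_l$, so (B$_l$) applies to $g$. By Lemma \ref{lem:ends} and (\ref{eq:cauchy}),
\[
a_{t_k}(x)\le a_{t_l}(g)+2h_{t_l}(g)+a_{t_k}(x-g)\le4q^{j-1}+2\varepsilon+4r_l^2/r_{k-1}\le4\varepsilon .
\]
So Lemma \ref{lem:montel} applies to $F(z)=P_{t_k}^{r_{k-1}z}-P_{t_k}$. It gives $\|P_{t_k}^{ir}\|\le2$ for real $|r|\le qr_{k-1}=r_k$. By the equality in (\ref{eq:growth}), this is (A$_k$).

\emph{Proof of} (B$_k$). Let $g\in G_{3R_k}$ with $|g|\le r_k$. Choose $g_0\in G_{2R_l}$ with $|g-g_0|\le r_l^2$. Then $|g_0|\le2r_k\le r_l$. By (B$_l$), Lemma \ref{lem:pool} and (\ref{eq:j}),
\[
h_{t_k}(g_0)\le h_{N_1t_l}(g_0)\le C_0/\sqrt{N_1}+4N_1^2q^j\le\varepsilon/2 .
\]
Write $g-g_0=\alpha\cdot v$ with $v\in\Z^d$ and $|v|\le5R_k\le MR_l$. Set $v_0=0$ and $v_M=v$. For $0<i<M$, use Lemma \ref{lem:cover} to choose $v_i\in\Z^d$ with
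\[
|v_i-iv/M|\le R_l\qquad\text{and}\qquad|\alpha\cdot(v_i-iv/M)|\le r_l^2 .
\]
The numbers $g_i=\alpha\cdot(v_i-v_{i-1})$, for $1\le i\le M$, sum to $g-g_0$. They lie in $G_{3R_l}$ and satisfy $|g_i|\le3r_l^2\le r_l$. So (B$_l$) applies to each of them, and $a_{t_l}(g_i)\le6r_l$. Lemma \ref{lem:pool} with $N=2^j$ gives
\[
\sum_{i=1}^Mh_{t_k}(g_i)\le M\big(C_02^{-j/2}+6\cdot4^jr_l\big)\le\varepsilon/2 .
\]
Subadditivity now gives $h_{t_k}(g)\le\varepsilon$, which completes the induction.

\subsection{Conclusion of the Proof}

Let $|x|\le r_k^2$ for some $k\ge k_0$. Put $x_k=x$. For $i\ge k$, choose in turn $g_i\in G_{2R_{i+1}}\subseteq G_{3R_i}$ so that $x_{i+1}=x_i-g_i$ satisfies $|x_{i+1}|\le r_{i+1}^2$. Then $x=\sum_{i\ge k}g_i$ and $|g_i|\le2r_i^2\le r_i$. Hence $h_{t_i}(g_i)\le1$ and $a_{t_i}(g_i)\le4r_i$. Lemmas \ref{lem:ends} and \ref{lem:pool}, with $N=\lceil r_i^{-1/4}\rceil$ and $u=Nt_i$, give
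\[
D(g_i)\le4Nr_i+2C_0/\sqrt N+8N^2r_i\le Cr_i^{1/8}.
\]
Let $D_n(x)$ be the distance between the laws of $y_{1:n}$ under $\PP^x$ and $\PP^0$. It is continuous and subadditive in $x$, and it increases to $D(x)$. So $D_n(x)\le\sum_{i\ge k}D(g_i)\le Cr_k^{1/8}$ for every $n$. Taking the largest admissible $k$ gives $D(x)\le C|x|^{1/16}$ for $0<|x|\le r_{k_0}^2$. As $D\le2$, the bound extends to all $x$ after increasing $C$.

Next we show that $\PP^x$ is either absolutely continuous or singular with respect to $\PP^0$. Suppose that $\PP^0(E)=0<\PP^x(E)$. Let $E_k$ be the set of sequences $y$ for which $\{w\in\R^k:(w,y_{k+1},y_{k+2},\dots)\in E\}$ has positive Lebesgue measure. Under either law, the conditional law of $y_{1:k}$ given the later observations is a mixture of non-degenerate Gaussians, and so is equivalent to Lebesgue measure. Therefore $\PP^0(E_k)=0$ and $\PP^x(E\setminus E_k)=0$. The event $E^*=\limsup_kE_k$ thus has $\PP^0(E^*)=0<\PP^x(E^*)$. It is a tail event of the observations, so it is invariant under finite permutations of the IID pairs $(\eta_t,\epsilon_t)$. The Hewitt--Savage zero-one law gives $\PP^x(E^*)=1$, and the two laws are singular.

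For small $|x|$ we have $D(x)<2$, and hence $\PP^x\ll\PP^0$. By translation $\PP^{u+x}\ll\PP^u$ for all $u$ and all small $|x|$. Chaining finitely many such relations shows that all the laws $\PP^x$ are mutually absolutely continuous. \hfill$\Box$

\section{Proofs for Section \ref{sec:theory}}

Take $\sigma_-$ from Proposition \ref{prop:test}, and put $\sigma_+=\max\{\sigma_-,\,s_+(1+\phi)/(1-\phi)\}$. By the comparison at the start of Section \ref{sec:low}, it is enough to prove Theorems \ref{thm:info} and \ref{thm:cons} for white noise.

\begin{lemma}\label{lem:overlap}
Assume (C1), and fix $s>0$, $\delta\in\R$ and $0<b<d-1$. With $\mu_0=0$, let $Q_0$ be the law of $(y_{1:3L},\mu_{3L})$ with no changes. Let $Q_1$ be its law with a change of size $\delta$ at $L$ and one of size $-\delta$ at $2L$. For large $L$, the overlap of $Q_0$ and $Q_1$ is at least $\exp\{-CL^{1/(2b+1)}\}$.
\end{lemma}

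{\bf Proof:} Put $R=L^{1/(2b+1)}$. By Lemma \ref{lem:cover} there are $\xi_1,\dots,\xi_M\in\{\pm\alpha_1,\dots,\pm\alpha_d\}$, with $M\le R+C\le L$, whose sum is within $R^{-b}$ of $\delta$. We can order them so that their partial sums are bounded by a constant. Indeed, while terms of both signs remain, take a negative term if the current sum is positive and a positive term otherwise. After that the partial sums move monotonically to their total.

Let $p_*$ be the smallest step probability. Each $\xi_i$ is a difference of two possible steps. So we can couple the steps $\eta$ under $Q_0$ and $\eta'$ under $Q_1$ so that, with probability at least $p_*^{2M}$,
\[
\eta_{L+i}-\eta'_{L+i}=\xi_i\quad\text{and}\quad\eta_{2L+i}-\eta'_{2L+i}=-\xi_i\qquad(1\le i\le M),
\]
and all other steps agree. On this event the two mean sequences agree at time $3L$. They differ by at most a constant at $2M$ times, and by at most $R^{-b}$ at all others. Their squared Euclidean distance is therefore $O(R+LR^{-2b})=O(R)$. Given such a pair of paths, the two Gaussian laws of the data have overlap at least $e^{-CR}$. Averaging over the coupling shows that the overlap of $Q_0$ and $Q_1$ is at least $p_*^{2M}e^{-CR}$. \hfill$\Box$

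\medskip
\noindent{\bf Proof of Theorem \ref{thm:info}.}
For (i), Proposition \ref{prop:test} gives $\mathcal I_n(\delta)\ge\lfloor n^\gamma\rfloor-\log4$ for every $0<\gamma<1/(2d-1)$ and all large $n$. Apply Lemma \ref{lem:overlap} with $L=n$ and keep only $y_{1:2n}$. This gives $\mathcal I_n(\delta)\le Cn^{1/(2b+1)}$ for every $0<b<d-1$, whatever the values of $s$ and $\delta$.

For (ii), reveal $\mu_0$ and the steps up to time $n$. The problem becomes that of testing $\PP^0$ against $\PP^\delta$ from $(y_{n+t}-\mu_n)_{1\le t\le n}$. So $\mathcal R_n(\delta)\ge1-D(\delta)/2$, which is positive by Proposition \ref{prop:equiv}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:cons}.}
For (i), choose $\gamma$ with $1/\kappa<\gamma<1/(2d-1)$ and put $L=\lfloor\Delta_n/5\rfloor$. For each $L\le t\le n-L$, apply the test of Proposition \ref{prop:test} to $y_{t-L+1:t+L}$, and flag $t$ if it declares a change. If $t$ is a changepoint, or is at distance at least $L$ from all changepoints, the test errs with probability at most $2\exp(-\lfloor L^\gamma\rfloor)=o(1/n)$. So, with probability tending to one uniformly, every changepoint is flagged and every flag is at distance less than $L$ from a changepoint. Flags near the same changepoint are then less than $2L$ apart, and flags near different changepoints are more than $3L$ apart. Split the flags at gaps larger than $2L$ and report one from each cluster.

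For (ii), take $L=\Delta_n$ and choose $b<d-1$ with $2b+1>\kappa$. The overlap in Lemma \ref{lem:overlap} is then $\omega_n\ge n^{-o(1)}$. Divide the data into $J=\lfloor n/(3L)\rfloor$ cells of length $3L$ and a remainder. In each cell use an independent fair coin to choose between the two configurations of the lemma. All segments have length at least $\Delta_n$, and a consistent estimator would recover every coin with probability tending to one. Now reveal $\mu_t$ at the ends of the cells. After subtracting their initial levels, the cells are independent tests of $Q_0$ against $Q_1$. So no method recovers all the coins with probability above $(1-\omega_n/2)^J$, and this tends to zero.

For (iii), extend the data to an infinite sequence and define
\[
Z_\tau=\frac{d\PP^\delta}{d\PP^0}\big(y_{\tau+1}-\mu_\tau,\ y_{\tau+2}-\mu_\tau,\ \dots\big).
\]
The sequence in brackets is independent of $(\eta_t,\epsilon_t)_{t\le\tau}$. It has law $\PP^0$ with no change, and law $\PP^\delta$ with a change at $\tau$. So with a change at $\tau$, an event $E$ determined by the data has probability $\E_0(Z_\tau1_E)$, where $\E_0$ is expectation with no change. With no change, $Z_\tau$ is a fixed function of $(\eta_{\tau+t},\epsilon_{\tau+t})_{t\ge1}$, so the sequence $(Z_\tau)$ is stationary and ergodic with mean one. Let $\bar Z$ be its average over $[n/3,2n/3]$. The distance in question is at most $\E_0|\bar Z-1|$, which tends to zero by the $L^1$ ergodic theorem. \hfill$\Box$

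\medskip
\noindent{\bf Proof of Theorem \ref{thm:linear}.}
Here we keep the AR(1) noise, and $D$ refers to its white component, of level $s=\sigma(1-\phi)/(1+\phi)$. Put $\ell=\sigma/\sigma_\eta$ and $\delta=\theta\sqrt{2\sigma_\eta\sigma}$. Relabel time so that the data are $y_{1-n},\dots,y_n$ and the change is at 0. Limits are as $\sigma\to\infty$.

\emph{Upper bound.} Take $n=\lceil\ell^2\rceil$ and $W=\sum_{t=1}^nw_t(y_t-y_{1-t})$, with weights $w_t\propto e^{-t/\ell}$ that sum to one. This statistic is shift-invariant, and the change adds $\delta$ to it. The coefficients of the steps in $W$ lie in $[0,1]$, and their squares sum to $\ell\{1+o(1)\}$. The noise contributes an independent Gaussian term with variance $(\sigma^2/\ell)\{1+o(1)\}$. So $\mathrm{Var}(W)\sim2\sigma_\eta\sigma$, and $W$ is asymptotically normal by Lindeberg's theorem. Thresholding at $\delta/2$ above its null mean gives a sum of errors that tends to $2\Phi(-\theta/2)$.

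\emph{Lower bound.} We first show that
\begin{equation}\label{eq:small}
\sup_{|x|\le s^{1/3}}D(x)\to0 .
\end{equation}
Fix a large $R$. By Lemma \ref{lem:cover}, such an $x$ is within $R^{-1/2}$ of some $g\in G_{R+Cs^{1/3}}$. With $u=\lceil s^{5/6}\rceil$ we have $a_u(g)\le\sqrt u\,|g|/s\to0$, and $h_u(g)\to0$ by Lemma \ref{lem:base}, both uniformly in $x$. Lemma \ref{lem:ends} and Proposition \ref{prop:equiv} give $D(x)\le D(g)+D(x-g)\le o(1)+CR^{-1/32}$. Letting $R\to\infty$ proves (\ref{eq:small}).

Let $\Psi$ be a smooth function equal to 0 on $(-\infty,-A]$ and to 1 on $[A,\infty)$. As $\mathcal R_n$ is non-increasing we may assume $n>A\ell+2$, and the bounds below do not depend on $n$. Fix the initial level at zero, and let $Q_0$ and $Q_\delta$ be the laws of the data without and with the change. Put
\[
\lambda_t=\delta\{\Psi(t/\ell)-\Psi((t-1)/\ell)\},\qquad\psi_t=1_{t>0}-\Psi(t/\ell).
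\]
There are $O(\ell)$ non-zero $\lambda_t$, each of size $O(\ell^{-1/2})$. Let the $\tilde\eta_t$ be independent, with density $1+\lambda_t(\eta-\E\eta_1)/\sigma_\eta^2$ with respect to the step law. This is a probability density for large $\sigma$, and $\E\tilde\eta_t=\E\eta_1+\lambda_t$. Let $\tilde Q$ be the law of data with no change, steps $\tilde\eta_t$ and noise $\epsilon_t+\delta\psi_t$.

We first compare $\tilde Q$ with $Q_0$. Their overlap is at least that of the laws of $(\tilde\eta,\epsilon+\delta\psi)$ and $(\eta,\epsilon)$. By a Taylor expansion and Lindeberg's theorem, the log-likelihood ratio of these two laws converges in distribution, under the second, to $\mathcal N(-V/2,V)$, where
\begin{align*}
V&=\lim\Big\{\sum_t\frac{\lambda_t^2}{\sigma_\eta^2}+\frac{\delta^2}{\sigma_\nu^2}\sum_t(\psi_t-\phi\psi_{t-1})^2\Big\}\\
&=2\theta^2\int\big[\Psi'(x)^2+\{1_{x>0}-\Psi(x)\}^2\big]\,dx .
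\end{align*}
So the overlap of $\tilde Q$ and $Q_0$ is at least $2\Phi(-\sqrt V/2)-o(1)$.

We now compare $\tilde Q$ with $Q_\delta$. Couple $\tilde\eta_t$ and $\eta_t$ maximally, independently over $t$, so that they differ with probability $O(|\lambda_t|)$. Then $M_t=\sum_{u\le t}(\tilde\eta_u-\eta_u-\lambda_u)$ has mean zero and variance $O(\ell^{1/2})$. It vanishes for $t\le-A\ell$ and is constant from $t^*=\lceil A\ell\rceil$ onwards. Data from $\tilde Q$ are obtained by adding $M_t$ to data from $Q_\delta$.

Replace $\epsilon$ in both laws by its white component, which can only increase their distance, and condition on the coupled steps up to $t^*$. The observations up to $t^*$ and those after it are then independent, so
\[
\|\tilde Q-Q_\delta\|\le\frac1s\,\E\Big(\sum_{t\le t^*}M_t^2\Big)^{1/2}+\E\,D(M_{t^*}).
\]
The first term is $O(\ell^{3/4}/s)$, which tends to zero. The second tends to zero by (\ref{eq:small}), since Chebyshev's inequality gives $\Pr(|M_{t^*}|>s^{1/3})=O(s^{-1/6})$.

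It follows that $\liminf_\sigma\inf_n\mathcal R_n(\delta)\ge2\Phi(-\sqrt V/2)$. The integral in $V$ equals $1/2$ for the distribution function with density $e^{-|x|}/2$. Smooth truncations of this function bring the integral arbitrarily close to $1/2$, and hence bring $V$ arbitrarily close to $\theta^2$. \hfill$\Box$

\end{document}
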